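\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The backbone of the minimum vertex covers of random graphs
at arbitrary finite connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform distribution on the minimum vertex covers of the random graph
$G_{N,cN}$ is analyzed rigorously for every fixed $c>0$. Apart from $o(N)$
exceptions, each vertex either has magnetization tending to $\pm1$ or is
paired with a neighbor of asymptotically opposite magnetization. At most
$N/(2c)+o(N)$ vertices are paired.

Consequently the thermodynamic backbone, which consists of the vertices
with magnetization tending to $\pm1$, is smallest exactly at $c=e/2$. It
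agrees asymptotically with the strict backbone, on which all minimum covers
coincide, if and only if $c\le e/2$. This answers a question of Hartmann
and Weigt. It is also shown that, for every $c$, one random minimum cover
can be brought within distance $o(N)$ of an independent one by moving single
cover marks along edges.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random graph $G_{N,cN}$ with $N$ vertices and $cN$ edges has
exponentially many vertex covers of the minimum cardinality $X_c$. Assign
the spin $+1$ to covered and $-1$ to uncovered vertices, and let the
\emph{magnetization} $m_v$ be the average spin of $v$ over all minimum
covers. Hartmann and Weigt \cite{HW} used the replica symmetric ansatz to
calculate the fraction of frozen vertices, the \emph{backbone}. They found
\begin{equation}\label{eq:rs}
 b_{RS}(c)=1-\frac{W(2c)^2}{2c},\qquad W(x)e^{W(x)}=x ,
\end{equation}
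and conjectured that this is exact for $c\le e/2$. For larger $c$ their
analytical values lay well above their exact enumerations, and the
predicted minimum at $c=e/2$ was absent from the data.

They proposed two explanations. The first is that two different backbones
were being compared. An enumeration measures the \emph{strict backbone},
the fraction $b_{str}$ of vertices with $|m_v|=1$. The calculation counts
every vertex with $|m_v|\to1$. Let $b_\delta$ be the fraction of vertices
with $|m_v|>1-\delta$, and define the \emph{thermodynamic backbone} by
\[
 b(c)=\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \E\, b_\delta .
\]
The second explanation is that the minimum covers split into clusters.

Our three main results address both possibilities. The density $c$ is
fixed, and ``whp'' means with probability tending to one as $N\to\infty$.

\begin{theorem}\label{thm:structure}
For every $c>0$ there are a sequence $\eps_N\to0$, a partition of the
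vertices of $G_{N,cN}$ into sets $U,C,Q$, and a matching inside $Q$, such
that whp all but $o(N)$ vertices $v$ satisfy the following.
\begin{itemize}
\item[(i)] If $v\in U$, then $m_v\le-1+\eps_N$ and all neighbors of $v$ lie
in $C$.
\item[(ii)] If $v\in C$, then $m_v\ge1-\eps_N$ and $v$ has at least two
neighbors in $U$.
\item[(iii)] If $v\in Q$, then $v$ is matched to a neighbor $v'$, and
$|m_v+m_{v'}|\le\eps_N$.
\end{itemize}
Moreover, whp
\[
 X_c=|C|+\tfrac12|Q|+o(N),\qquad |Q|\le \frac{N}{2c}+o(N).
\]
\end{theorem}

\begin{theorem}\label{thm:backbone}
\begin{itemize}
\item[(a)] For all $c>0$ and $\delta>0$, whp $b_\delta\ge1-1/(2c)-o(1)$.
\item[(b)] For $c\le e/2$, $b_{str}\to b_{RS}(c)$ in probability, and
\[
 \lim_{\delta\downarrow0}\limsup_{N\to\infty}\E(b_\delta-b_{str})=0 .
\]
\item[(c)] For $c>e/2$ and every $\delta>0$,
\[
 \liminf_{N\to\infty}\E(b_\delta-b_{str})\ \ge\
 \frac{\log(2c)-1}{2c\,(2c+1)}>0 .
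\]
\end{itemize}
In particular $b(c)$ has a unique global minimum $1-1/e$ at $c=e/2$, it is
not differentiable there, and $b(c)>b_{RS}(c)$ for every $c>e/2$.
\end{theorem}

So the first proposed effect occurs exactly when $c>e/2$. For the
thermodynamic backbone the minimum at $e/2$ is real, and beyond it
(\ref{eq:rs}) is too small. The statement about $b_{str}$ in (b) is a
standard consequence of leaf removal and is included for comparison.

A \emph{move} transfers one cover mark from a vertex to an uncovered
neighbor in such a way that the result is again a vertex cover.

\begin{theorem}\label{thm:cluster}
Let $c>0$. Given $G_{N,cN}$, draw two minimum covers independently and
uniformly. Whp a sequence of moves transforms the first into a minimum cover
at Hamming distance $o(N)$ from the second.
\end{theorem}

In this sense almost all minimum covers lie close to a single cluster, at
every connectivity. The theorem says nothing about the remaining, vanishing
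fraction of the minimum covers.

For $c<e/2$ the ground states are accessible by leaf removal \cite{KS,BG}.
The description of the non-backbone vertices by pairs was obtained there by
replica methods \cite{WH,HWreview}, and rigorously for trees \cite{CB}. For
$c>e/2$ there are cavity calculations \cite{Zhou,WZ} and numerical evidence
of clustering \cite{BH}. We know of no earlier rigorous description of the
uniform distribution on minimum covers in this range.

Partitions with the combinatorial properties in Theorem~\ref{thm:structure}
are the fixed points of warning propagation \cite{WZ}, and the frozen
configurations of Ding, Sly and Sun \cite{DSS}. Cs\'oka and Harangi
\cite{CH} use them to determine the independence ratio of random regular
graphs of degree at least 20, and the subcriticality of alternating paths
plays a role in their proof. In \cite{DSS,CH} a partition is attached to a
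single independent set. Here one partition describes almost all optimal
sets, and subcriticality is proved without knowing the optimum. By contrast,
independent sets somewhat below the optimum shatter into many clusters when
$c$ is large \cite{CE}. For degrees growing as a small power of $N$, Chen
and Guo \cite{CG} bound the number of clusters of maximum independent sets
by a polynomial. Krzakala and Martin \cite{KM} argued heuristically that
entropy fluctuations should select a single valley among the ground states
of a spin glass with discrete energies. Theorem~\ref{thm:cluster} is a
result of that kind.

Section~\ref{sec:model} introduces the model and the known facts which are
used. In section~\ref{sec:frust} we show that distant unfrozen vertices can
be covered simultaneously, and section~\ref{sec:pairs} derives the pairing
from this. The central estimate, a bound on the number of alternating paths,
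is proved in section~\ref{sec:paths}. The theorems follow in
section~\ref{sec:proofs}, and section~\ref{sec:concl} lists open questions.
Two auxiliary calculations are given in the appendices.

\section{The model}\label{sec:model}

\subsection{Vertex covers and independent sets}

We describe a minimum cover of a graph $H$ by its complement $I$, a maximum
independent set, of size $\alpha(H)$. Let $\mu_H$ be the uniform
distribution on these sets, and let $F(H)$ be their intersection. For a
vertex $v$ and an edge $vw$ put
\[
 p_v=\mu_H(v\in I)=\frac{1-m_v}{2},\qquad
 s_{vw}=\mu_H(v,w\notin I)=\frac{m_v+m_w}{2}.
\]
We call $s_{vw}$ the \emph{slack} of the edge. If $p_v<1$, then
$\mu_H(\,\cdot\mid v\notin I)=\mu_{H-v}$.

A \emph{tail} at $v$ is a path $vyy'$ in which $y$ has degree two and $y'$
has degree one. Let $H^{v,L}$ be $H$ with $L$ new tails at $v$. A maximum
independent set of $H^{v,L}$ consists of one of $H$ together with one new
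vertex from each tail. Therefore
\begin{equation}\label{eq:tilt}
 \mu_{H^{v,L}}\ \text{restricted to $H$ is proportional to}\
 2^{L\mathbf 1\{v\notin I\}}\mu_H(I).
\end{equation}
Tails thus act as a magnetic field which leaves the set of ground states
of $H$ unchanged.

\subsection{Random graphs}\label{sec:rg}

Let $G=G_{N,M}$ be uniform on the set $\mathcal G_{N,M}$ of simple graphs
with $N$ labelled vertices and $M=\lfloor cN\rfloor$ edges. Put $d=2c$ and
$\mu=\mu_G$.

For non-negative random variables we write $\xi\approx0$ if $\xi\to0$ in
probability. We write $\xi\succ0$ if $\PP(\xi\le\eps_N)\to0$ for every
sequence $\eps_N\to0$. Equivalently,
$\lim_{\delta\downarrow0}\limsup_N\PP(\xi\le\delta)=0$. Either relation may
be asserted only on a given event.

A ball of fixed radius around a uniform vertex converges in law to that of
the Poisson($d$) branching tree, and its size has bounded moments of all
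orders. By the Cauchy--Schwarz inequality, a property which holds whp for a
fixed number of independent uniform vertices or edges therefore holds whp
for all choices of vertices or edges within bounded distance of them. This
is used without further comment.

For fixed $j$ and $l$,
\begin{equation}\label{eq:ratio}
 \frac{|\mathcal G_{N-j,M-l}|}{|\mathcal G_{N,M}|}
 =(1+o(1))\Big(\frac dN\Big)^{l}e^{-dj}.
\end{equation}
In particular, with $\gamma=d^2e^{-2d}$, every isomorphism-invariant
$\Phi\ge0$ satisfies
\begin{equation}\label{eq:tails}
 \E\sum_{\text{tails }xyy'\text{ of }G}\Phi(G-y-y',x)
 =(\gamma+o(1))\,\E\sum_x\Phi(G_{N-2,M-2},x).
\end{equation}

Call one random graph a \emph{copy} of another if their laws can be coupled
so that whp they are isomorphic after removing a bounded number of isolated
vertices and isolated edges. Such components do not influence the rest of
the graph. Statements about magnetizations and slacks at uniformly chosen
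places thus carry over to copies.

For fixed integers $j,l$, the graph $G_{N+j,M+l}$ is a copy of $G$. Indeed,
adding an isolated vertex to $G$ and relabelling at random gives $G_{N+1,M}$
biased by its number of isolated vertices. This number is concentrated, so
the bias is $o(1)$ in total variation. An isolated edge leads in the same
way to $G_{N+2,M+1}$, and $(1,0),(2,1)$ generate $\mathbb Z^2$.

This gives the usual cavity description. A uniform vertex $v$ has
asymptotically Poisson($d$) degree. Given the degree, $G-v$ is a copy of
$G$, and the neighbors of $v$ are uniform in it. The same holds, with two
independent Poisson numbers of neighbors, when both ends of a uniform edge
are removed.

The next lemma states that attaching tails does not change the ensemble. It
is a form of stochastic stability \cite{AC}. Consider isomorphism-invariant
weights $\varphi(H,v)\ge0$, which may depend on $N$ but are uniformly
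bounded. Call them \emph{stable} if
\[
 \max_H\ \frac1N\sum_v|\varphi(H,v)-\varphi(G,v)|\approx0
\]
for each fixed $r$. Here $H$ ranges over the graphs obtained from $G$ by at
most $r$ operations, each of which attaches a tail or inserts or deletes an
isolated vertex or edge. The sum is over the common vertices.

\begin{lemma}\label{lem:stat}
Let $\varphi$ be stable, with $\liminf_N\E\varphi(G,v)>0$ for uniform $v$.
Reweight the law of $(G,v)$ by $\varphi(G,v)$. Under the new law, $G^{v,L}$
is a copy of $G$ for every fixed $L$.
\end{lemma}

The proof is a second moment calculation, see appendix~\ref{app:stat}.

\subsection{Rigorously known results}\label{sec:known}

For every $c$, the ratio $\alpha(G)/N$ converges in probability to a
constant $a=1-x_c(c)$ \cite{BGT}. For $d\le e$ one has, with $W=W(d)$,
\begin{equation}\label{eq:known}
 d\,a=W+\tfrac12W^2,\qquad 1-b_{str}\to W^2/d\quad\text{in probability}.
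\end{equation}
This follows from the recursion of Karp and Sipser \cite{KS}. The short
argument is recalled in appendix~\ref{app:strict}.

\subsection{Frozen vertices and tight edges}\label{sec:classes}

It is enough to prove our results along some subsequence of any given
subsequence. For Theorem~\ref{thm:structure}, apply this remark to the event
that a suitable partition and matching exist with a fixed $\eps$ in place of
$\eps_N$ and $\eps N$ in place of $o(N)$, and then let $\eps$ decrease
slowly.

Call $\{v\in I\}$, $\{v\notin I\}$ and, for an edge $vw$, $\{v,w\notin I\}$
\emph{elementary events}. Pass to a subsequence along which, for each of
the three kinds, the probability $\mu(A)$ of a uniformly located event $A$
converges in law. Choose $\delta_N\to0$ so slowly that, for each kind,
$\PP(\mu(A)\le\delta_N^2)$ tends to the mass of the limit law at zero. Then
\begin{equation}\label{eq:gap}
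 \PP\big(\delta_N^2<\mu(A)\le\eps_N\big)\to0
 \qquad\text{for every sequence }\eps_N\to0 .
\end{equation}

Call $A$ \emph{null} if its probability is at most $\delta_N$. At a uniform
location, (\ref{eq:gap}) has three consequences:
\begin{itemize}
\item a non-null event has $\mu(A)\succ0$;
\item an event with $\mu(A)\approx0$ is null whp;
\item a null event whp stays null if $\mu$ is conditioned on an event of
probability $\succ0$.
\end{itemize}
Define
\[
 U=\{v:1-p_v\le\delta_N\},\qquad C=\{v:p_v\le\delta_N\},
\]
and let $Q$ consist of the other vertices. An edge is \emph{tight} if its
slack is at most $\delta_N$. The same definitions, with the same $\delta_N$,
are used for modifications of $G$. By (\ref{eq:tilt}) and (\ref{eq:gap}),
whp there is a set of $o(N)$ vertices and edges outside of which a bounded
number of additional tails cannot alter this classification.

\section{Absence of long-range frustration}\label{sec:frust}

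In Zhou's picture of the phase $c>e/2$ \cite{Zhou}, two distant vertices may
each be covered in some minimum cover, but never in the same one. This does
not happen for vertices which are unfrozen in the thermodynamic sense.

\begin{lemma}\label{lem:frust}
Fix $k$. Let an elementary event $A$ and vertices $v_1,\dots,v_k$ be located
independently and uniformly. On the event that $A$ is non-null and
$v_1,\dots,v_k\notin U$,
\[
 \mu(A,\ v_1,\dots,v_k\notin I)\succ0 .
\]
\end{lemma}

\begin{proof}
First let $k=1$ and $v=v_1$. Put $\nu=\mu(\,\cdot\mid v\notin I)$ if
$v\notin U$, and $\nu=\mu$ if $v\in U$. By (\ref{eq:tilt}), the total
variation distance between $\nu$ and the restriction of $\mu_{G^{v,L}}$ is
at most $2^{-L}/(1-p_v)$ in the first case and $2^L\delta_N$ in the second.
Hence it tends to zero in probability when $N\to\infty$ and then
$L\to\infty$. By Lemma~\ref{lem:stat} with $\varphi=1$, the graph $G^{v,L}$
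is a copy of $G$. So $\nu(A)$ and $\mu(A)$ have the same limit law $\pi$.

When $A$ is null, $\nu(A)\approx0$. This case has limiting probability
$\pi(\{0\})$, so it accounts for the whole atom at zero. Thus, for every
$\delta>0$,
\[
 \limsup_N\PP\big(A\text{ non-null},\ \nu(A)\le\delta\big)
 \le\pi\big((0,\delta]\big).
\]
The right-hand side tends to zero with $\delta$. Since $1-p_v\succ0$ for
$v\notin U$, the case $k=1$ follows.

For $k>1$ the probability in question is
\[
 (1-p_{v_1})\,\mu_{G-v_1}(A,\ v_2,\dots,v_k\notin I).
\]
By the case $k=1$, whp $A$ and the events $\{v_i\notin I\}$ are non-null in
$G-v_1$. This graph is a copy of $G$, so induction applies.
\end{proof}

\section{Pairing of the unfrozen vertices}\label{sec:pairs}

\begin{proposition}\label{prop:pairs}
Whp a uniform vertex $v$ has the following properties. If $v\in C$, it has
at least two neighbors in $U$. If $v\in Q$, it lies on exactly one tight
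edge, and the other end of this edge is in $Q$.
\end{proposition}

\begin{proof}
Let $v\notin U$. If the edge $vw$ is not tight, then
$\mu_{G-v}(w\notin I)\ge s_{vw}>\delta_N$. The neighbors of $v$ are uniform
in $G-v$. Lemma~\ref{lem:frust}, applied to $G-v$, shows that the event
\[
 D=\{v\notin I,\ \text{and }w\notin I\text{ for every non-tight edge }vw\}
\]
has $\mu(D)\succ0$. So $v$ lies on a tight edge, since otherwise $v$ could
be added to any $I\in D$.

Suppose that $vw$ is the only tight edge at $v$. For $I\in D$, the only
neighbor of $v$ in $I$ is $w$. Replacing $w$ by $v$ maps $D$ injectively to
maximum independent sets which contain $v$, but neither $w$ nor any other
neighbor $z$ of $w$. Therefore
\begin{equation}\label{eq:swap}
 p_v\succ0,\qquad s_{wz}\succ0\quad\text{for all neighbors $z\ne v$ of $w$}.
\end{equation}

By the first relation, a vertex of $C$ has at least two tight edges. On a
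tight edge $p_v+p_w=1-o(1)$, so whp tight edges join $C$ to $U$ and $Q$ to
$Q$. This proves the claim about $C$.

It remains to exclude the event $\mathcal E$ that $v\in Q$ lies on two or
more tight edges. By the second relation in (\ref{eq:swap}), whp a tight
edge is the only one at either both of its ends or neither. So on
$\mathcal E$ a non-backtracking random walk $v=x_0,x_1,\dots,x_{2J}$ along
tight edges whp never gets stuck, for any fixed $J$. It visits distinct
vertices of $Q$. We include this in $\mathcal E$.

Outside a set of $\mu$-measure $2J\delta_N$, each $x_{2i}$ belongs to $I$ if
and only if $v$ does. By (\ref{eq:tilt}), a new tail at $x_{2i}$ therefore
changes $p_v$ to $p_v/(2-p_v)+o(1)$. A new tail $xyy'$ near $v$ whp changes
neither $\mathcal E$ nor the law of the walk. Indeed, it preserves the
classification of the old vertices and edges near $v$, and the edge $xy$ has
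slack $(1-p_x)/2\succ0$ if $x\in Q$.

Let $S$ be the total number of tails at $x_2,x_4,\dots,x_{2J}$. Apply
(\ref{eq:tails}), averaging over $v$ and the walk. This gives
\begin{align*}
 \E[S;\mathcal E]&=\gamma J\,\PP(\mathcal E)+o(1),\\
 \E[S(S-1);\mathcal E]&=\gamma J\,\E[S;\mathcal E]+o(1),\\
 \E[S\,p_v;\mathcal E]&=\gamma J\,
   \E\Big[\frac{p_v}{2-p_v};\mathcal E\Big]+o(1).
\end{align*}
The first two lines imply $\E[(S-\gamma J)^2;\mathcal E]\le\gamma J+o(1)$.
With the third line and the Cauchy--Schwarz inequality,
\[
 \E\Big[\frac{p_v(1-p_v)}{2-p_v};\mathcal E\Big]
 =\frac{\E[(\gamma J-S)\,p_v;\mathcal E]}{\gamma J}+o(1)
 \le\frac1{\sqrt{\gamma J}}+o(1).
\]
Here $J$ is arbitrary, and $p_v(1-p_v)\succ0$ on $\mathcal E$. Hence
$\PP(\mathcal E)\to0$.
\end{proof}

\section{Alternating paths}\label{sec:paths}

\subsection{General strategy}

A \emph{$k$-block} is a directed path $x_0x_1\dots x_{2k+1}$ in $Q$ whose
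edges $x_{2i}x_{2i+1}$ are tight. Its vertices are called even or odd
according to their index. The reverse of a $k$-block is a $k$-block. Let
$\rho_kN$ be the number of $k$-blocks. By Proposition~\ref{prop:pairs}, whp
$\rho_0=|Q|/N+o(1)$.

Outside a set of $\mu$-measure $(k+1)\delta_N$, the set $I$ meets all $k+1$
of these tight edges. In that case
\begin{equation}\label{eq:imply}
\begin{split}
 x_{2i+1}\notin I\ &\Longrightarrow\ x_0,x_2,\dots,x_{2i}\in I,\\
 x_{2i}\notin I\ &\Longrightarrow\ x_{2i+1},x_{2i+3},\dots,x_{2k+1}\in I .
\end{split}
\end{equation}
So the pairs behave like Boolean variables, and the other edges inside $Q$
like the clauses of a 2-SAT formula. If this formula were random, its
satisfiability would force $d\rho_0\le1$ \cite{CR}. It is not random,
because $Q$ depends on the whole graph. Nevertheless the bound holds.

\begin{proposition}\label{prop:paths}
For each fixed $k\ge0$, $\rho_k\le1/d+o(1)$ whp and in expectation.
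\end{proposition}

For the proof we join $n$ random blocks into one long path by new edges.
After normalization with (\ref{eq:ratio}), there are about $(d\rho_k)^n$
such paths per vertex. We show that a typical one can almost be
reconstructed from its first vertex, by always following the edge of least
slack. Their number therefore cannot grow exponentially in $n$.

\subsection{Proof of Proposition~\ref{prop:paths}}

Fix $\Delta$. In this subsection a \emph{block} is a $k$-block all of whose
vertices have degree at most $\Delta$, and $\rho N$ is the number of blocks.
Then $\rho$ is bounded, and $\limsup_N\E(\rho_k-\rho)\to0$ as
$\Delta\to\infty$. It is thus enough to derive a contradiction from the
assumption that
\[
 \PP(d\rho>1+2\theta)\ge\theta
\]
for some $\theta>0$ along a subsequence.

Choose a continuous function $\chi(\rho)\in[0,1]$ which is zero for
$d\rho\le1+\theta$ and one for $d\rho\ge1+2\theta$. In steps 1--4 the law of
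$G$ is reweighted by $\chi(\rho)$. Given $G$, let $\beta_1,\dots,\beta_n$ be
independent uniform blocks. The number $n$ is large, but fixed as
$N\to\infty$. The joint law of $G$ and the first vertices of the blocks has
bounded density with respect to the uniform one, so the previous results
apply. Whp the blocks are far apart, and their neighborhoods are trees.

\medskip\noindent\textbf{Step 1: joining the blocks.}
For each $t<n$, add an edge from the last vertex of $\beta_t$ to the first
vertex of $\beta_{t+1}$. This gives a graph $G'$ and a path $P$ in it with
$T=n(2k+2)$ vertices. Let $K$ be the event that $I$ is independent in $G'$.
For $0\le t\le n$ let $A_t$ be the event that $I$ avoids
\[
 \text{the last vertices of }\beta_1,\dots,\beta_t
 \text{ and the first vertices of }\beta_{t+1},\dots,\beta_n .
\]
Then $A_t\subset K$, and $\lambda_t:=\mu(A_t)\succ0$ by
Lemma~\ref{lem:frust}. Hence whp $\mu_{G'}=\mu(\,\cdot\mid K)$. By
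(\ref{eq:imply}), the events $A_t$ are disjoint up to sets of measure
$o(1)$. Let $A_{j,t}$ be the event $A_t$ with the condition on $\beta_j$
omitted. Note that $A_{j,j}\subset K$.

\medskip\noindent\textbf{Step 2: an estimate uniform in $n$.}
For a block $\beta$ with last vertex $z$ and a measure $\nu$, put
\[
 \xi(\nu,\beta)=\min_w\ \nu(z,w\notin I).
\]
Here $w$ ranges over $z$ itself and over all vertices outside $\beta$ which
are adjacent in $G$ to an odd vertex of $\beta$.

We claim that $\xi(\mu,\beta)\succ0$ for a uniform block. For $w=z$ this
holds since $z\in Q$. Let $w$ be adjacent to the odd vertex $x$. By
Proposition~\ref{prop:pairs} the edge $xw$ is not tight, which settles the
case $x=z$. If $x\neq z$, then $\mu(x,z\notin I)\succ0$ by (\ref{eq:imply}).
So neither $w$ nor $z$ lies in $U(G-x)$. In $G-x$ these two vertices are
within bounded distance of different neighbors of $x$, and the neighbors of
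a uniform vertex $x$ are uniform in $G-x$. Lemma~\ref{lem:frust} gives
$\mu_{G-x}(z,w\notin I)\succ0$, and the claim follows. Thus
\[
 \psi(\delta):=\limsup_N\PP\big(\xi(\mu,\beta)<2\delta\big)\to0
 \qquad(\delta\downarrow0).
\]

Now put $\xi_{j,t}=\xi\big(\mu(\,\cdot\mid A_{j,t}),\beta_j\big)$. We show
that
\begin{equation}\label{eq:uniform}
 \limsup_N\PP(\xi_{j,t}<\delta)\le\psi(\delta)
 \qquad\text{for all }n,j,t .
\end{equation}
The event $A_{j,t}$ says that $I$ avoids $n-1$ vertices. By the reversal
symmetry, they are distributed as the last vertices of independent uniform
blocks, independently of $\beta_j$. Attach $L$ tails to each of them in
turn, and apply Lemma~\ref{lem:stat} each time with
\[
 \varphi(H,v)=\frac{\chi(\rho(H))}{\rho(H)}\,
 \#\{\text{blocks of $H$ which end in }v\}.
\]
Boundedly many tails change only $o(N)$ blocks, by
section~\ref{sec:classes}. So $\varphi$ is stable, and a uniform block of
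$G$ is a uniform block of each enlarged graph up to $o(1)$ in total
variation. The final graph $G_L$ is therefore a copy of $G$, and
\[
 \limsup_N\PP\big(\xi(\mu_{G_L},\beta_j)<2\delta\big)=\psi(\delta).
\]
By (\ref{eq:tilt}), the restriction of $\mu_{G_L}$ is within
$2^{-L}/\mu(A_{j,t})$ of $\mu(\,\cdot\mid A_{j,t})$ in total variation.
Letting $L\to\infty$ proves (\ref{eq:uniform}).

\medskip\noindent\textbf{Step 3: comparison of the $\lambda_t$.}
For $\eta>0$, $J\ge1/\eta$ and $j\le n-J$ we show that
\begin{equation}\label{eq:record}
 \PP\Big(\#\{t\in(j,j+J]:\lambda_t\ge\lambda_j\}<\eta J\Big)
 \le\sqrt{3\eta}+\frac{J^2}{n}.
\end{equation}
The argument is a two-sided comparison of the kind used for persistence
probabilities in \cite{DDG}.

Fix $G$. For an $n$-tuple $\omega$ of blocks, let $\lambda(\omega)$ be the
$\mu$-probability that $I$ avoids all their last vertices. Let
$(\omega_i)_{i\in\mathbb Z}$ be the stationary Markov chain, with uniform
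marginals, which at each step reverses a uniformly chosen entry. This chain
is reversible. The blocks $\beta_t$ are independent, and their law is
invariant under reversal. Hence $(\lambda_{j+i})_{0\le i\le J}$ has the law
of $(\lambda(\omega_i))_{0\le i\le J}$ conditioned on no entry being chosen
twice. The conditioning costs at most $J^2/n$ in total variation.

Let $g(\omega_0)$ be the conditional probability that fewer than $\eta J$ of
the values $\lambda(\omega_1),\dots,\lambda(\omega_J)$ are at least
$\lambda(\omega_0)$. By reversibility and the Markov property, this happens
in both time directions with probability $\E g^2$. Among the times
$0,\dots,J$, at most $2\eta J+1$ can have the two-sided property, as one sees
by considering the one with the smallest value of $\lambda$. By
stationarity, $\E g^2\le(2\eta J+1)/(J+1)\le3\eta$. This proves
(\ref{eq:record}).

\medskip\noindent\textbf{Step 4: the path follows the least slack.}
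Call a step $xx^+$ of a path \emph{greedy} if its slack is strictly smaller
than that of every edge from $x$ to a vertex other than $x^+$ and the
predecessor of $x$. Write $s'$ for slacks in $G'$.

Let $0<\eps<1$. Choose successively $\eta$, $\delta<1$, $J$ and $n$ such
that
\[
 \sqrt{3\eta}\le\frac\eps8,\qquad
 \Big(1+\frac2\eta\Big)\psi(\delta)\le\frac\eps8,\qquad
 J\ge\frac4{\eta\delta^2},\qquad
 \frac{J^2+J}{n}\le\frac\eps8 .
\]
Call $j$ \emph{good} if $j\le n-J$, if $\xi_{j,j}\ge\delta$, and if at least
$\eta J/2$ indices $t\in(j,j+J]$ satisfy both $\lambda_t\ge\lambda_j$ and
$\xi_{j,t}\ge\delta$. By (\ref{eq:uniform}), (\ref{eq:record}) and Markov's
inequality, the expected fraction of indices which are not good is at most
$3\eps/8+o(1)$.

We claim that whp, for all good $j$, every step $xx^+$ of $P$ with $x$ in
$\beta_j$ is greedy in $G'$. Let $w$ be a neighbor of $x$ outside $P$.

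If $x$ is even, then $xx^+$ is tight in $G$, so $s'_{xx^+}\approx0$. The
edge $xw$ is not tight in $G$, so
$s'_{xw}\ge\mu(A_{j,j},\ x,w\notin I)\succ0$ by Lemma~\ref{lem:frust}.

If $x$ is odd, apply (\ref{eq:imply}) along $P$ in both directions. Up to
measure $o(1)$, the event $K\cap\{x,x^+\notin I\}$ is contained in
$A_{j,j}$. Hence
\[
 \mu(K)\,s'_{xx^+}\le\mu(A_{j,j})+o(1)
 \le\frac{\lambda_j}{\xi_{j,j}}+o(1)\le\frac{\lambda_j}{\delta}+o(1).
\]
On the other hand, for $t>j$ the event $A_t$ implies $x\notin I$, again up
to measure $o(1)$. These events are almost disjoint, so
\[
 \mu(K)\,s'_{xw}\ge\sum_{t=j+1}^{j+J}\mu(A_t,\ w\notin I)-o(1)
 \ge\sum_{t=j+1}^{j+J}\xi_{j,t}\lambda_t-o(1)
 \ge\frac{2\lambda_j}{\delta}-o(1).
\]
Since $\lambda_j\succ0$, the claim follows.

By Markov's inequality, for large $N$ the path $P$ has at most $\eps T$
non-greedy steps with probability at least $1/2$.

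\medskip\noindent\textbf{Step 5: counting.}
In any graph on $N$ vertices, consider the directed paths with $T$ vertices,
all of degree at most $\Delta+1$, and with at most $\eps T$ non-greedy
steps. Such a path is determined by its first vertex and its non-greedy
steps. So their number is at most
\[
 N\sum_{i\le\eps T}\binom Ti(\Delta+1)^i\le N\Gamma^n,\qquad
 \Gamma=\Big(\frac{e(\Delta+1)}\eps\Big)^{\eps(2k+2)} .
\]
The pair $(G',P)$ determines $G$ and $\beta_1,\dots,\beta_n$. Under the
original law, $\E\chi(\rho)\ge\theta$. By step 4 and (\ref{eq:ratio}), the
expected number of such paths in $G_{N,M+n-1}$ is at least
\[
 (1-o(1))\Big(\frac dN\Big)^{n-1}\Big(\frac{(1+\theta)N}{d}\Big)^{n}
 \,\frac\theta2 .
\]
Hence $\theta(1+\theta)^n\le2d\,\Gamma^n$ for all large $n$. This is false
if $\eps$ is so small that $\Gamma<1+\theta$. \qed

\subsection{Alternating paths die out}

Proposition~\ref{prop:paths} still allows a critical structure with
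unbounded paths. We now exclude it. Let $\tau_k$ be the fraction of vertices
at which some $k$-block starts.

\begin{proposition}\label{prop:finite}
For each fixed $k\ge1$, $\ \E\tau_k^2\le 2/(kd^2)+o(1)$.
\end{proposition}

\begin{proof}
For $0\le j<k$, a \emph{$j$-fork} is an initial segment $x_0\dots x_{2j+2}$
of a $k$-block such that some other $k$-block starts with
$x_0\dots x_{2j+1}$ and has a different next vertex. The $k$-blocks starting
at a given vertex are the leaves of the tree of their initial segments. In a
rooted tree, the number of nodes which have a sibling is at most twice the
number of leaves. So there are at most $2\rho_kN$ forks in total.

Fix $j$, and select one $k$-block at each of the $\tau_kN$ possible starting
vertices. For an ordered pair $x_0\dots x_{2k+1}$ and $y_0\dots y_{2k+1}$ of
selected blocks, add the edge $x_{2j+1}y_0$. This conditions $\mu$ on an
event which contains both $\{y_0\notin I\}$ and $\{x_{2j+1}\notin I\}$. For
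all but $o(N^2)$ pairs in expectation, the blocks are disjoint, their tight
edges stay tight by (\ref{eq:gap}), and their vertices stay in $Q$ by
Lemma~\ref{lem:frust}. Then $x_0\dots x_{2j+1}y_0$ is a $j$-fork of the new
graph.

The new graph and the fork determine $G$ and the pair. By (\ref{eq:ratio}),
the expected number of $j$-forks in $G_{N,M+1}$ is at least
$dN\,\E\tau_k^2-o(N)$. This graph is a copy of $G$. Summing over $j$ and
using Proposition~\ref{prop:paths} gives $kd\,\E\tau_k^2\le2/d+o(1)$.
\end{proof}

\section{Backbone sizes and clustering}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:structure}}

Take the partition of section~\ref{sec:classes}. Match $v,v'\in Q$ when
$vv'$ is the only tight edge at both ends. A neighbor $w$ of $v\in U$ has
$p_w\le1-p_v$, so $w\in C$. Together with Proposition~\ref{prop:pairs} this
proves (i)--(iii), with $\eps_N=2\delta_N$.

Put $u=|U|/N$ and $q=|Q|/N$. Since $\alpha(G)=\sum_vp_v$, whp
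\begin{equation}\label{eq:sum}
 a=u+\tfrac12q+o(1),
\end{equation}
which is the formula for $X_c$. Finally $q\le1/d+o(1)$ whp, by
Proposition~\ref{prop:paths} with $k=0$. \qed

\subsection{Proof of Theorem~\ref{thm:backbone}}

Part (a) is immediate from Theorem~\ref{thm:structure}. The other parts use
a lower bound on $q$.

Let $vw$ be a uniform edge and $H=G-v-w$. With probability
$\E e^{-2du}+o(1)$, neither $v$ nor $w$ has a neighbor in $U(H)$. Let
$\pi_v$ and $\pi_w$ be the $\mu_H$-probabilities that $I$ avoids all
neighbors of $v$ and of $w$, respectively. On the event just described both
are $\succ0$, by Lemma~\ref{lem:frust}. Then $\alpha(G)=\alpha(H)+1$, and in
$G$ we have $s_{vw}=0$ and $p_v=\pi_v/(\pi_v+\pi_w)$. So $vw$ is a tight
edge inside $Q$. Such edges form a fraction $q/d+o(1)$ of all edges, and
therefore
\[
 \E q\ge d\,\E e^{-2du}-o(1).
\]
Pass to a subsequence along which $d\,\E q\to\kappa$. By (\ref{eq:sum}) and
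Jensen's inequality,
\begin{equation}\label{eq:kappa}
 \kappa e^{-\kappa}\ge d^2e^{-2da}.
\end{equation}

\medskip\noindent\textbf{The case $d\le e$.}
The set $Q$ is disjoint from the strict backbone, so
$dq\le W^2+o(1)$ whp by (\ref{eq:known}). The right-hand side of
(\ref{eq:kappa}) equals $W^2e^{-W^2}$. Since $W\le1$ and $xe^{-x}$ is
strictly increasing on $[0,1]$, we get $\kappa=W^2$. Hence
$\E(1-q-b_{str})\to0$.

If the double limit in (b) were positive, there would be a subsequence and
$\eps_N\to0$ for which $\E(b_{\eps_N}-b_{str})$ stays away from zero. Carry
out the construction of section~\ref{sec:classes} within this subsequence.
By (\ref{eq:gap}), $\E b_{\eps_N}\le1-\E q+o(1)$, which is a contradiction.
This proves (b).

\medskip\noindent\textbf{The case $d>e$.}
Since $\kappa e^{-\kappa}\le1/e$, inequality (\ref{eq:kappa}) gives
$da\ge\log d+\frac12$. With (\ref{eq:sum}) and $q\le1/d+o(1)$ it follows
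that whp
\begin{equation}\label{eq:ulower}
 u\ge\frac{\log d}{d}-o(1).
\end{equation}
Let $f=|F(G)|/N$. Then $f\le u$, and $b_\delta-b_{str}\ge u-f$ for large
$N$. A vertex $v\in F(G)$ has no neighbor in $F(G-v)$. By the cavity
description and (\ref{eq:ulower}),
\[
 \E f\le\E e^{-df}+o(1)\le\E e^{-du}+d\,\E(u-f)+o(1)
 \le\frac1d+d\,\E(u-f)+o(1).
\]
Subtracting this from the expectation of (\ref{eq:ulower}) gives
\[
 (1+d)\,\E(u-f)\ge\frac{\log d-1}{d}-o(1),
\]
which proves (c).

\medskip
For $c\le e/2$ we have found $b(c)=1-We^{-W}$. This function decreases
strictly to $1-1/e$ and has zero slope at $c=e/2$. For $c>e/2$ we have
$b(c)\ge1-1/(2c)$. This bound starts from $1-1/e$ with positive slope, and it
exceeds $b_{RS}(c)$ because $W(2c)>1$. The last assertion of the theorem
follows. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}

Let $I$ and $I'$ be the complements of the two covers. Starting from $I$,
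replace a vertex outside $I'$ by a neighbor in $I'$ whenever the result is
independent. Each replacement is a move and increases the overlap with $I'$.
The process ends in a maximum independent set $I^*$ with
$I^*\setminus I'\subset I\setminus I'$.

Fix $k$. Call a vertex \emph{regular} if its ball of radius $2k+2$ is a
tree, if Proposition~\ref{prop:pairs} holds throughout this ball, and if
within the ball both $I$ and $I'$ contain $U$, avoid $C$ and meet every
tight edge. In expectation all but $o(N)$ vertices are regular.

Let $x_0\in I^*\setminus I'$ be regular. Since $I$ and $I'$ differ at $x_0$,
it lies in $Q$, and its partner $x_1$ belongs to $I'$. The process did not
replace $x_0$ by $x_1$, so $x_1$ has another neighbor $x_2\in I^*$. As $I'$
is independent, $x_2\in I^*\setminus I'$. Repeating the argument produces a
$k$-block which starts at $x_0$. By Proposition~\ref{prop:finite},
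\[
 \frac1N\,\E|I^*\setminus I'|\le\E\tau_k+o(1)
 \le\frac1d\sqrt{\frac2k}+o(1).
\]
Since $k$ is arbitrary and $|I^*|=|I'|$, the theorem follows. \qed

\section{Conclusions and outlook}\label{sec:concl}

The minimum vertex covers of $G_{N,cN}$ were studied at arbitrary fixed
connectivity. Their description by a frozen part and a system of pairs,
known from the replica symmetric phase, holds for every $c$ once freezing is
understood in the thermodynamic sense. The number of paired vertices obeys
the bound $N/(2c)+o(N)$, which is attained at $c=e/2$. Formula (\ref{eq:rs})
violates this bound beyond that point.

For $c>e/2$, a positive expected fraction of the vertices is covered in some
minimum cover, but only in a vanishing fraction of them. An enumeration of
the strict backbone counts these vertices as unfrozen. Numerical tests of
statistical mechanics predictions should therefore use the distribution of
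the magnetizations.

Three questions remain open here. We have only bounded $b(c)$ for $c>e/2$,
and we have not shown that the lower limit in its definition is a limit.
Theorem~\ref{thm:cluster} does not imply that the spins of two distant pairs
are asymptotically uncorrelated. Finally, we have not determined how far the
exceptional covers lie from the typical ones, or how small their weight is.

\appendix

\section{Invariance under the addition of tails}\label{app:stat}

We prove Lemma~\ref{lem:stat}. All expectations here refer to uniform random
graphs. A \emph{site} of a graph $H$ is a vertex $v$ together with an
ordered $L$-tuple $\sigma$ of distinct tails at $v$. Let $H-\sigma$ be the
graph without the $2L$ outer vertices of these tails. Put
\[
 X(H)=\frac1{\gamma^LN}\sum_{\text{sites }(v,\sigma)}\varphi(H-\sigma,v),
 \qquad Y(H)=\frac1N\sum_v\varphi(H,v).
\]
Let $H=G_{N+2L,M+2L}$. The graph $G^{v,L}$ of the lemma, relabelled at
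random, has density $X/\E X$ with respect to the law of $H$.

Let $v,w$ be independent uniform vertices. Counting as in (\ref{eq:tails})
and using stability,
\[
 \E X(H)Y(H)=\E\,\varphi(G,v)\,Y(G^{v,L})+o(1)=\E Y(G)^2+o(1).
\]
Overlapping pairs of sites contribute $O(1/N)$ to $\E X(H)^2$, since the
sizes of balls have bounded moments. Removing the tails of two disjoint
sites leaves $\tilde G=G_{N-2L,M-2L}$, which is a copy of $G$. Hence, by
(\ref{eq:ratio}) and stability,
\[
 \E X(H)^2=\E\,\varphi(\tilde G^{w,L},v)\,\varphi(\tilde G^{v,L},w)+o(1)
 =\E Y(G)^2+o(1).
\]
Finally, $H$ is a copy of $G$, and $|Y(H)-Y(G)|\approx0$ in the
corresponding coupling. So $\E Y(H)^2=\E Y(G)^2+o(1)$ as well, and
$\E(X(H)-Y(H))^2\to0$.

The law of $G^{v,L}$ is thus within $o(1)$ in total variation of the law of
$H$ reweighted by $Y(H)$. By the same coupling, the latter is a copy of $G$
reweighted by $Y(G)$. This is the marginal law of $G$ in the lemma. \qed

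\section{The strict backbone for $c\le e/2$}\label{app:strict}

Let $v$ have neighbors $w_1,\dots,w_l$ in a graph $H$, and put
$H_i=H-v-w_1-\dots-w_{i-1}$. Then
\[
 k_v:=\alpha(H_1)-\alpha(H_{l+1})=\sum_{i=1}^l\mathbf 1\{w_i\in F(H_i)\}.
\]
The vertex $v$ belongs to all maximum independent sets if $k_v=0$, to some
but not all if $k_v=1$, and to none if $k_v\ge2$. In particular,
\[
 \mathbf 1\{v\in F(H)\}=\prod_{i=1}^l\big(1-\mathbf 1\{w_i\in F(H_i)\}\big).
\]
If the ball of radius $r$ around $v$ is a tree, this recursion can be
iterated along the tree. By monotonicity, the result lies between the values
obtained from the constant boundary conditions $0$ and $1$. On the Poisson
tree, the means of these two values are the $r$-th iterates of
$z\mapsto e^{-dz}$ from $0$ and from $1$. For $d\le e$ both converge to
$W/d$ \cite{KS}.

Thus, outside an event whose probability vanishes as $r\to\infty$, $k_v$ is
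determined by the ball of radius $r$, and its limit law is Poisson($W$).
Frequencies of balls are concentrated. Hence $|F(G)|/N\to W/d$ and
$1-b_{str}\to We^{-W}=W^2/d$ in probability.

A new edge lowers $\alpha$ exactly when both its ends lie in $F$. Adding the
edges one at a time gives
\[
 a=1-\frac12\int_0^d\frac{W(t)^2}{t^2}\,dt=\frac{W+W^2/2}{d},
\]
which completes (\ref{eq:known}).

\begin{thebibliography}{99}
\bibitem{HW} A.K. Hartmann and M. Weigt, Statistical mechanics perspective
on the phase transition in vertex covering of finite-connectivity random
graphs, Theor. Comput. Sci. \textbf{265}, 199 (2001); cond-mat/0006316.
\bibitem{KS} R.M. Karp and M. Sipser, Maximum matchings in sparse random
graphs, Proc. 22nd IEEE FOCS, 364 (1981).
\bibitem{BG} M. Bauer and O. Golinelli, Core percolation in random graphs: a
critical phenomena analysis, Eur. Phys. J. B \textbf{24}, 339 (2001).
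\bibitem{WH} M. Weigt and A.K. Hartmann, Minimal vertex covers on
finite-connectivity random graphs: a hard-sphere lattice-gas picture, Phys.
Rev. E \textbf{63}, 056127 (2001).
\bibitem{HWreview} A.K. Hartmann and M. Weigt, Statistical mechanics of the
vertex-cover problem, J. Phys. A \textbf{36}, 11069 (2003).
\bibitem{CB} S. Coulomb and M. Bauer, On vertex covers, matchings and random
trees, arXiv:math/0407456.
\bibitem{Zhou} H. Zhou, Long-range frustration in a spin-glass model of the
vertex-cover problem, Phys. Rev. Lett. \textbf{94}, 217203 (2005).
\bibitem{WZ} M. Weigt and H. Zhou, Message passing for vertex covers, Phys.
Rev. E \textbf{74}, 046110 (2006).
\bibitem{BH} W. Barthel and A.K. Hartmann, Clustering analysis of the
ground-state structure of the vertex-cover problem, Phys. Rev. E
\textbf{70}, 066120 (2004).
\bibitem{DSS} J. Ding, A. Sly and N. Sun, Maximum independent sets on random
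regular graphs, Acta Math. \textbf{217}, 263 (2016).
\bibitem{CH} E. Cs\'oka and V. Harangi, The independence ratio of random
regular graphs and the limits of factors of iid, arXiv:2612.51040.
\bibitem{CE} A. Coja-Oghlan and C. Efthymiou, On independent sets in random
graphs, Random Struct. Alg. \textbf{47}, 436 (2015).
\bibitem{CG} Y. Chen and X. Guo, Recovery of planted independent sets and
pointwise anti-concentration of the independence number, arXiv:2612.44343.
\bibitem{KM} F. Krzakala and O.C. Martin, Discrete energy landscapes and
replica symmetry breaking at zero temperature, Europhys. Lett. \textbf{53},
749 (2001).
\bibitem{AC} M. Aizenman and P. Contucci, On the stability of the quenched
state in mean-field spin-glass models, J. Stat. Phys. \textbf{92}, 765
(1998).
\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach
to the interpolation method and scaling limits in sparse random graphs, Ann.
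Probab. \textbf{41}, 4080 (2013).
\bibitem{CR} V. Chv\'atal and B. Reed, Mick gets some (the odds are on his
side), Proc. 33rd IEEE FOCS, 620 (1992).
\bibitem{DDG} A. Dembo, J. Ding and F. Gao, Persistence of iterated partial
sums, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{49}, 873 (2013).
\end{thebibliography}

\end{document}
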